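\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathscr{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\ph}{ph}

\begin{document}
\title{On the limits of the maximum principle for variance control of a scalar jump system under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partially observed variance control problem of Hu, Nualart and Zhou for one fixed scalar linear system, driven by a symmetric square integrable L\'evy process. Only the sensor varies. The zero control can satisfy the maximum principle while another control comes arbitrarily close to the full information cost if and only if the noise has no Brownian part. If there is no Brownian part, and the L\'evy measure has a density and a finite moment of some order in $(0,2)$, it is PSPACE-hard to tell this situation from the opposite one, in which the zero control is nearly optimal. The input here is a time dependent sensor given by a table. Under a computability assumption on the noise, a Brownian part makes the same question, with a small enough tolerance, solvable in randomized polynomial time. For compound Poisson noise with finitely many rational jump sizes and rates it is solvable in polynomial time.
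\end{abstract}

\noindent\textbf{Keywords:} maximum principle; variance control; nonlinear sensor; L\'evy process; dual effect; PSPACE-hardness

\medskip
\noindent\textbf{AMS subject classification} 93E20; 93E11; 60G51; 68Q17

\section{Introduction}
Let $(\Omega,\F,\P)$ carry two Brownian motions $W_1$, $Y$ and a Poisson random measure $N(dt,dz)$ with L\'evy measure $\mu$ on $\R_0=\R\setminus\{0\}$, all independent. Write $\tilde N$ for the compensated measure, fix $\sigma\ge0$, and put
\[
\xi(t)=\sigma W_1(t)+\int_0^t\!\int_{\R_0}z\,\tilde N(ds,dz),\qquad \nu=\sigma^2+\int_{\R_0}z^2\mu(dz).
\]
Throughout, $\mu$ is symmetric and $0<\nu<\infty$. On the time interval $[0,1]$ we consider the state and observation equations
\begin{equation}\label{sys}
dx(t)=v(t)dt+d\xi(t),\qquad dY(t)=h(t,x(t))dt+dW_2(t),\qquad x(0)=Y(0)=0.
\end{equation}
The function $h$ is called the \emph{sensor}; $h$ and $h_x$ are bounded and continuous. We write $A(t)=\int_0^tv(s)ds$, so that $x=\xi+A$. The observation equation is understood through Girsanov's theorem.

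\begin{definition}
A control is a real $\F^Y_t$-progressive process $v$ with $\int_0^1v^2dt<\infty$. Let $\P^v$ have density $\exp\{\int_0^1h(t,x(t))dY-\frac12\int_0^1h^2(t,x(t))dt\}$ with respect to $\P$. The control is admissible if $\E^v\int_0^1v^2dt<\infty$.
\end{definition}

Under $\P^v$ the process $\xi$ keeps its law and $W_2$ is a Brownian motion independent of $\xi$. Fix weights $L\ge0$, $S>0$ and set $\pi(dt)=L\,dt+S\delta_1(dt)$. The cost and the value are
\begin{equation}\label{cost}
J(v)=\frac12\E^v\int_0^1v^2dt+\frac12\int\Var^v x(t)\,\pi(dt),\qquad V(h)=\inf_vJ(v).
\end{equation}
This is the mean-field cost of the linear-quadratic applications of Hu, Nualart and Zhou \cite{HNZ}, and their hypotheses (H1)--(H3) hold. If $P>0$ solves $P'=P^2-L$, $P(1)=S$, then every sensor satisfies
\begin{equation}\label{trivial}
V_*\le V(h)\le V_0,\qquad\text{where}\quad V_*=\frac\nu2\int_0^1P\,dt<V_0=J(0)
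\end{equation}
(see Lemma \ref{l.cost}). Here $V_*$ is the value under full information and $V_0$ is the value under no information.

For $v=0$ the running and terminal costs do not depend on $W_2$, so the adjoint term containing $h_x$ vanishes. The maximum principle \cite[Theorem 4.1]{HNZ} then reduces to
\begin{equation}\label{MP}
\mathscr R(h):=\frac2\nu\int_0^1\E^0\Bigl[\bigl(\E^0[\xi(t)\mid\F^Y_t]\bigr)^2\Bigr]dt=0 .
\end{equation}
We check in Section 2 that (\ref{MP}) is the vanishing of the first variation of $J$ at $0$. Always $0\le\mathscr R(h)\le1$. By symmetry, (\ref{MP}) holds for every sensor that is even in $x$.

We ask how much a solution of the maximum principle can lose, and whether some stronger condition could detect the loss. For the second question sensors need a finite description. Let $\varphi(u)=1-3u^2+2|u|^3$ on $[-1,1]$ and $\varphi=0$ elsewhere. This function is even and $C^1$, and its integer translates sum to $1$. A \emph{tabulated sensor of size $n$} is
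\begin{equation}\label{table}
h(t,x)=\sum_{i=0}^n\ \sum_{|j|\le n^2}c_{ij}\,\varphi(nt-i)\varphi(nx-j),\qquad c_{ij}\in\Z,\quad|c_{ij}|\le n^2 .
\end{equation}
The noise, the weights and a tolerance $0<\eps<(V_0-V_*)/2$ are fixed, and are not part of the input.

\medskip
\noindent{\it Problem (GAP)}: Given the full table $(c_{ij})$ of a sensor with either $V(h)\le V_*+\eps$ or $V(h)\ge V_0-\eps$, decide which inequality holds.

\medskip
The answers depend on the type of the noise.
\begin{enumerate}
\item The infimum of $V(h)$ over the sensors satisfying (\ref{MP}) equals $V_*$ if and only if $\sigma=0$ (Proposition \ref{p.even} and Theorem \ref{t.brown}).
\item Suppose that $\sigma=0$, that $\mu$ has a density and that $\int|z|^\beta\mu(dz)<\infty$ for some $\beta\in(0,2)$. Then Problem (GAP) is PSPACE-hard for every $\eps$, even for sensors satisfying (\ref{MP}). This is our main result (Theorem \ref{t.main}). By (\ref{trivial}), no wider gap is possible.
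\item Under a computability assumption on $\xi$, Problem (GAP) is in PSPACE. If also $\sigma>0$ and $\eps$ is small, it is solved in randomized polynomial time by estimating $\mathscr R(h)$. If $\sigma=0$ and $\mu$ consists of finitely many rational atoms with rational masses, it is solved in polynomial time (Proposition \ref{p.alg}).
\end{enumerate}

Necessary conditions for partially observed systems with jumps have recently been extended in \cite{QYCZ} and \cite{XY}. The obstacle to their sufficiency that we exploit is the classical dual effect \cite{BT}: the control changes what can be learned about the state. In discrete time with bilinear observations, Sattar et al.\ \cite{Sat} showed that this effect can make the certainty equivalent input a local maximum of the cost. Performance gaps under such observations are studied in \cite{May}.

The closest lower bound is that of Papadimitriou and Tsitsiklis \cite{PT87}, who proved PSPACE-completeness for finite partially observed Markov decision processes; see \cite{LGM} for inapproximability. There the transition matrices are part of the input, and the hidden state records whether the controller has satisfied a hidden random clause. We borrow the hidden clause. In (\ref{sys}), however, the control only translates the state by a known amount, so nothing can be recorded. We use Shamir's secret sharing \cite{Sh} instead, and we start from the theorem of Condon, Feigenbaum, Lund and Shor \cite{CFLS}. The NP-hardness results for the scalar Witsenhausen problem \cite{PT86,Ol} rest on two controllers with different information and take the noise laws as input. Here there is one controller with perfect recall, and the noise is fixed.

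Section 2 collects the tools. Section 3 contains the lower bounds for pure jump noise, with an application to sufficient conditions. Section 4 treats noise with a Brownian part and ends with the algorithms.

\section{A brief review of change of measure and stochastic satisfiability}

\subsection{Change of measure and the cost}
We write $\|\cdot\|$ for the total variation distance, that is, the supremum over events. Put $\xi^*=\sup_{t\le1}|\xi(t)|$, which is in $L^2$.

Let $U$ consist of $\xi$ and possibly some auxiliary variables, all independent of $Y$ under $\P$. A \emph{signal} is a bounded process $g$ that is progressive for the filtration generated by $U$ and $\F_t^Y$. Let $\P_g$ have density $\exp\{\int g\,dY-\frac12\int g^2dt\}$. For any two signals,
\begin{align}
\|\P_g-\P_{g'}\|&\le\P_g(g\not\equiv g'),\label{tv1}\\
\|\P_g-\P_{g'}\|&\le\frac12\Bigl(\E_g\int_0^1|g-g'|^2dt\Bigr)^{1/2}.\label{tv2}
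\end{align}
The first bound holds because the densities agree on $\{g\equiv g'\}$, and the second is Pinsker's inequality. By the Cauchy--Schwarz inequality, if two laws are at distance $\delta$ and a variable has second moment at most $C$ under both, its two means differ by $O(\sqrt{C\delta})$.

\begin{lemma}\label{l.cost}
Let $\Gamma=\int A\xi\,d\pi$. There is a constant $C$, independent of $h$, such that for every admissible $v$,
\begin{gather}
J(v)=V_0+\E^v\Gamma+\frac12\E^v\!\int_0^1v^2dt+\frac12\int\Var^vA\,d\pi,\label{J0}\\
\E^v\Gamma=\int_0^1\pi([t,1])\,\E^v[v(t)\xi(t)]dt,\label{Gam}\\
0\le J(v)-V_*\le\frac12\E^v\!\int_0^1(v+Px)^2dt\le C\,(J(v)-V_*).\label{Jstar}
\end{gather}
\end{lemma}
\begin{proof}
Expanding the variance gives (\ref{J0}), and (\ref{Gam}) holds because $\xi$ is a $\P^v$-martingale in the filtration of $(\xi,Y)$. For an adapted square integrable $w$ and $y=\xi+\int_0^\cdot w\,ds$, It\^o's formula for $Py^2$ gives
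\[
\E^v\!\int_0^1w^2dt+\int\E^vy^2d\pi=2V_*+\E^v\!\int_0^1(w+Py)^2dt .
\]
The choice $w=v$ gives the middle inequality in (\ref{Jstar}). The choice $w=v-\E^vv$ gives
\[
2(J(v)-V_*)=\int_0^1\Var^v(v+Px)\,dt+\int_0^1(\E^vv)^2dt.
\]
The other two inequalities follow, since $\E^vx(t)=\int_0^t\E^vv\,ds$.
\end{proof}

For bounded $v$, formulas (\ref{tv2})--(\ref{Gam}) show that the derivative of $J(\lambda v)$ at $\lambda=0$ is $\int_0^1\pi([t,1])\E^0[v(t)\xi(t)]dt$. It vanishes for all such $v$ exactly when (\ref{MP}) holds.

\begin{lemma}\label{l.energy}
For every $\eps>0$ there is $B$, independent of $h$, such that the infimum of $J$ over the controls with $\int_0^1v^2dt\le B$ on every path is at most $V(h)+\eps$.
\end{lemma}
\begin{proof}
Let $J(v)\le V_0$ and $\mathcal E=\int_0^1v^2dt$. Then $\sum_{j\ge0}2^j\P^v(\mathcal E>2^j)\le2\E^v\mathcal E\le4V_0$. Given an integer $r$, some $j\in[r,2r]$ therefore has $2^j\P^v(\mathcal E>2^j)\le4V_0/r$.

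Let $v'$ equal $v$ until $\int_0^tv^2ds$ reaches $2^j$, and zero afterwards. The controls and the densities agree on $\{\mathcal E\le2^j\}$, so $\{\mathcal E>2^j\}$ has the same probability under $\P^v$ and $\P^{v'}$. Bound the variances under $v'$ by the second moments about $\E^vx(t)$, and note that $|\E^vx(t)|^2\le2V_0$. We obtain
\[
J(v')\le J(v)+C\,\E^{v'}\bigl[2^j+(\xi^*)^2;\ \mathcal E>2^j\bigr].
\]
The law of $\xi^*$ is fixed, so the last term tends to $0$ as $r\to\infty$, uniformly in $h$ and $v$. Take $B=4^r$.
\end{proof}

Clipping such a control at a high level changes its cost arbitrarily little, by (\ref{tv2}) and dominated convergence. Hence $V(h)$ is also the infimum over bounded controls, and over the admissible class of \cite{HNZ}.

\subsection{Stochastic satisfiability}
A \emph{stochastic formula} has ordered variables $y_1,\dots,y_d\in\{\pm1\}$, each declared to be random or chosen, and $m$ clauses. A clause is a list of three literals $(i,\zeta)$, and it is satisfied if $y_i=\zeta$ for one of them. Random variables are independent fair signs. Each chosen variable is selected as a function of the earlier variables. The \emph{value} of the formula is the largest expected fraction of satisfied clauses. Private randomization does not increase it.

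\begin{theorem}[\cite{CFLS}]\label{t.cfls}
There is $\gamma>0$ such that it is PSPACE-hard to distinguish stochastic formulas of value $1$ from those of value at most $1-\gamma$.
\end{theorem}

This is the theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$ of \cite{CFLS}, with the tests of the verifier written as clauses. By adding unused variables we may assume that $d\ge m$, that $d$ exceeds any prescribed constant, and that $y_1$ is random.

\section{Lower bounds for pure jump systems: a secret sharing approach}
The assumptions of this section are the following.
\begin{description}
\item[(A1)] $\sigma=0$.
\item[(A2)] $\mu$ is absolutely continuous, and $\int|z|^\beta\mu(dz)<\infty$ for some $\beta\in(0,2)$.
\end{description}
For example, $\mu$ may be Lebesgue measure on $[-1,1]$ or a symmetric tempered stable measure. Under (A1), removing the jumps larger than $u$ and applying Kolmogorov's inequality to the rest gives
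\begin{equation}\label{osc}
\P\Bigl(\sup_{t\le\Delta}|\xi(t)|>u\Bigr)\le\Delta\int\min(1,z^2/u^2)\,\mu(dz).
\end{equation}
In particular $\sup_{t\le\Delta}|\xi(t)|=o(\sqrt\Delta)$ in probability. A displacement $\eta$ made in time $\Delta$ has energy $\eta^2/\Delta$. The controller can therefore make moves that dominate the noise and cost almost nothing.

The first lemma says that finitely many good estimates of $\xi$ are nearly as useful as full information.

\begin{lemma}\label{l.track}
For every $\eps>0$ there are $K\in\mathbb N$, $R\ge1$ and $0<q_0<1/(2K+2)$ with the following property, for any sensor. Put $t_j=j/(K+1)$, let $\Delta\le q_0$, and call $[t_j,t_j+\Delta]$, $1\le j\le K$, the windows. Let $\hat\xi_j\in[-R,R]$ be $\F^Y_{t_j+\Delta}$-measurable, and let $\hat\xi(t)$ be the latest available $\hat\xi_j$, or $0$ if there is none. Let $v=v_0+v_1$, where $v_0=0$ in the windows and
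\[
v_0(t)=-P(t)\Bigl(\hat\xi(t)+\int_0^tv_0\,ds\Bigr)
\]
elsewhere. Then $J(v)\le V_*+\eps$, provided that
\[
\E^v\!\int_0^1v_1^2dt\le q_0,\qquad\P^v\bigl(|\xi(t_j)|\le R,\ |\hat\xi_j-\xi(t_j)|>q_0\bigr)\le q_0\quad(1\le j\le K).
\]
\end{lemma}
\begin{proof}
Put $A_i=\int_0^\cdot v_i\,ds$. The equation for $v_0$ keeps $A_0$ in $[-R,R]$. The process $v+Px$ equals $v_1+PA_1+P(\xi-\hat\xi)$ outside the windows and $v_1+PA_1+P(\xi+A_0)$ inside them. Hence
\[
\E^v\!\int_0^1(v+Px)^2dt\le C\Bigl(\frac1K+\E[(\xi^*)^2;\ \xi^*>R]+KR^2q_0\Bigr).
\]
Choose $K$ and $R$, then $q_0$, and apply (\ref{Jstar}).
\end{proof}

Probing to resolve the sign ambiguity of an even sensor is a familiar instance of the dual effect. Under (A1) its cost is negligible.

\begin{proposition}\label{p.even}
Assume (A1). For every $\eps>0$ there is a time independent sensor that satisfies (\ref{MP}) and has $V(h)\le V_*+\eps$.
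\end{proposition}
\begin{proof}
Take $K,R,q_0$ from Lemma \ref{l.track}. Let $h=\Delta^{-2}\psi$, where $\psi$ is even, smooth and compactly supported, with $\psi(x)=x^2$ for $|x|\le2R+2$. In the middle third of each window, let $v_1$ move the state at constant speed by $\eta=(q_0\Delta/3K)^{1/2}$. The total energy is $q_0$.

The increments of $Y$ over the first and last thirds, multiplied by $3\Delta$, are the averages of $\psi(x)$ there plus Gaussian errors of order $\Delta^{3/2}$. On $\{|\xi(t_j)|\le R\}$ their difference divided by $2\eta$ is $x(t_j)+o(1)$ in probability as $\Delta\to0$, by (\ref{osc}). Subtract $A(t_j)$ and clip to $[-R,R]$ to obtain $\hat\xi_j$.
\end{proof}

We now make the information available only to a controller who wins a game. Fix a stochastic formula and put $\alpha^2=\int\varphi^2du$.

A \emph{ticket} consists of a set $\mathcal C$ of literals and at most one further literal, called its \emph{hint}. In one \emph{round} a hidden ticket is drawn, and the following happens for $i=1,\dots,d$. The player sees $r_i$, which is a fresh standard Gaussian variable, shifted by $\alpha\zeta$ if the hint is $(i,\zeta)$. The player then selects $y_i\in\{\pm1\}$ and is told whether $(i,y_i)\in\mathcal C$. This event is a \emph{hit}, and the round is won if some hit occurs.

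With probability $\lambda$ the ticket is a \emph{clause ticket}: $\mathcal C$ is a uniform clause and there is no hint. Otherwise it is a \emph{copy ticket}. To draw one, take a uniform sign $\zeta$ and one of the $3m$ occurrences of literals in the formula, uniformly. Let $i$ be the index of its variable if that variable is random, and let $i=1$ if not. The hint is $(i,\zeta)$, and $\mathcal C=\{(i,\zeta)\}$. Copy tickets penalize a player who does not take the random variables from the Gaussian noise.

Put $c_0=\frac12\alpha e^{-\alpha^2/2}$ and fix $\lambda\le\min(\frac12,c_0\gamma/9)$ with $1/\lambda\in\mathbb N$. The ticket is then a uniform entry of a list of length $6m/\lambda$. With $\Phi$ the normal distribution function, set
\[
w_1=\lambda+(1-\lambda)\Phi(\alpha),\qquad w_0=w_1-\lambda\gamma/2 .
\]

\begin{lemma}\label{l.round}
If the formula has value $1$, some strategy wins a round with probability $w_1$. If it has value at most $1-\gamma$, no strategy wins with probability greater than $w_0$.
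\end{lemma}
\begin{proof}
In the first case play $y_i=\operatorname{sign}r_i$ at random variables and follow an optimal strategy for the formula at the others. Clause tickets are always won, and copy tickets are won with probability $\Phi(\alpha)$.

In the second case we may take the strategy deterministic. Let $y_i=y_i(r_1,\dots,r_i)$ be its choices when no hit has been announced. It wins exactly when this assignment satisfies a literal of $\mathcal C$. In the rest of the proof, expectations refer to independent standard Gaussian $r_i$. For the index $i$ of a random variable let $e_i$ be the probability that $y_i\ne\operatorname{sign}r_i$, and let $\bar e$ be the average of $e_i$ over copy tickets.

Replacing $y_i$ by $\operatorname{sign}r_i$ at all random variables gives a randomized strategy for the formula. So clause tickets are won with probability at most $1-\gamma+3\bar e$. A copy ticket with index $i$ is won with probability
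\[
\tfrac12e^{-\alpha^2/2}\,\E e^{\alpha y_ir_i}=\Phi(\alpha)-e^{-\alpha^2/2}\,\E\bigl[\sinh(\alpha|r_i|);\ y_i\ne\operatorname{sign}r_i\bigr]\le\Phi(\alpha)-c_0e_i^2 .
\]
Here we used $\P(|r_i|\le u)\le u$, which shows that the integral of $|r_i|$ over an event of probability $e_i$ is at least $e_i^2/2$. By Jensen's inequality the probability of winning is at most
\[
w_1-\lambda\gamma+3\lambda\bar e-\tfrac12c_0\bar e^2\le w_1-\lambda\gamma+\frac{9\lambda^2}{2c_0}\le w_0.\qedhere
\]
\end{proof}

Next fix an integer $k$, a prime $p>k$ and a \emph{secret} $s\in\mathbb F_p$. Put
\[
b=\lceil k(w_0+w_1)/2\rceil,\qquad\delta_k=\exp\{-k(w_1-w_0)^2/2\}.
\]
A \emph{key} consists of $k$ entries of the list of tickets and of $u_1,\dots,u_{b-1}\in\mathbb F_p$. For $1\le a\le k$ the $a$-th \emph{share} is
\[
f_a(s)=s+u_1a+\dots+u_{b-1}a^{b-1}\bmod p,
\]
represented in $\{1,\dots,p\}$. In the \emph{long game} a uniform hidden key is drawn and $k$ rounds are played in turn with its tickets. In round $a$ the reply to each choice is $f_a(s)$ for a hit and $0$ otherwise. The \emph{void game} is the same, except that the $k$ shares are independent and uniform.

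\begin{lemma}\label{l.long}
If the formula has value $1$, some strategy recovers $s$ in the long game with probability at least $1-\delta_k$. If it has value at most $1-\gamma$, then for every $s$ and every strategy the laws of the transcript in the long and void games are at distance at most $\delta_k$.
\end{lemma}
\begin{proof}
By polynomial interpolation, any $b$ shares determine $s$, while any $b-1$ shares are independent and uniform \cite{Sh}. The first claim follows from Lemma \ref{l.round} and Hoeffding's inequality. Note that the set of rounds won by this strategy does not depend on $s$.

For the second claim, draw each share only when it is first displayed. This couples the two games so that they agree until the $b$-th win. In the void game each round is won with conditional probability at most $w_0$, given the earlier rounds. So $b$ wins have probability at most $\delta_k$.
\end{proof}

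We can now prove the main result.

\begin{theorem}\label{t.main}
Assume (A1) and (A2), and fix $\eps>0$. There is a polynomial time algorithm that maps a stochastic formula to a tabulated sensor $h$, even in $x$, such that
\begin{enumerate}
\item[(i)] if the formula has value $1$, then $V(h)\le V_*+\eps$;
\item[(ii)] if the formula has value at most $1-\gamma$, then $V(h)\ge V_0-\eps$.
\end{enumerate}
Consequently Problem (GAP) is PSPACE-hard, even for sensors at which the zero control satisfies the maximum principle (\ref{MP}).
\end{theorem}

The sensor reads the state at three scales $\kappa\gg\ell\gg\eta$. The position at scale $\kappa$ is the secret. The digits at scale $\ell$ are the keys, and the controller cannot afford to change them during a window. The position at scale $\eta$ is cheap to change, and it carries the moves of the game.

\begin{proof}
{\it Step 1: Parameters.} Take $K,R,q_0$ from Lemma \ref{l.track}, and $B$ from Lemma \ref{l.energy} applied with $\eps/2$. Let $q\le q_0/2$ be a small constant, fixed at the end. Choose $\iota>0$ with
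\[
\int_{|z|\le\iota}z^2\mu(dz)\le q^2,\qquad\mu(|z|>\iota)>0.
\]
Let $Z_1,Z_2,\dots$ be the successive jumps of $\xi$ on $[0,\infty)$ of modulus greater than $\iota$. Let $\theta$ be the time of the first one, and let $\xi^\circ$ be $\xi$ with these jumps removed. Since $Z_1$ has a density, there is $\kappa\le q$ with $1/\kappa\in\mathbb N$ and
\begin{equation}\label{shift}
\|\mathrm{Law}(Z_1+z)-\mathrm{Law}(Z_1)\|\le q\qquad\text{for }|z|\le\kappa .
\end{equation}
Choose $k$ with $\delta_k\le q/K$, and a prime $p>\max(k,2(R+1)/\kappa)$. None of these constants depends on the formula. Below, $o(1)$ refers to $d\to\infty$, uniformly in the formula and the control.

Let $M=O(d^k)$ be twice the number of keys, and set
\[
F=2+2kd,\quad D=d^c,\quad\ell=\frac\kappa D,\quad\eta=\frac\ell{4D},\quad\Delta=F^3\eta^2,\quad n=\frac{4(K+1)^2}{\eta^4}.
\]
Since $\beta<2$, we can fix the integer $c$ so large that $M^K/D$, $F^{3/2}/D$ and $d^\beta F^3\eta^{2-\beta}$ tend to $0$. Then
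\begin{equation}\label{scales}
M^K\ell=o(\kappa),\qquad\sqrt\Delta=o(\ell),\qquad n^{-1/2}=o(\eta),
\end{equation}
and (\ref{osc}) gives
\begin{equation}\label{calm}
\P\Bigl(\max_{j\le K}\sup_{t\le\Delta}|\xi(t_j+t)-\xi(t_j)|>\eta/d\Bigr)\le K\Delta\,(d/\eta)^\beta\!\int|z|^\beta\mu(dz)=o(1).
\end{equation}
The number $n$ is a perfect square, polynomial in $d$. Each of $1/n$, $4\eta$, $\ell$, $\kappa$ divides the next.

\medskip
{\it Step 2: The sensor.} Define the secret, the $j$-th label and the phase of a point $x$ by
\[
s(x)=\Bigl\lfloor\frac x\kappa\Bigr\rfloor\bmod p,\qquad\lab_j(x)=\Bigl\lfloor\frac x{\ell M^{j-1}}\Bigr\rfloor\bmod M,\qquad\ph(x)=\Bigl\lfloor\frac x\eta\Bigr\rfloor\bmod4 .
\]
The two \emph{zones} are $I_{+1}=\{\ph=0\}$ and $I_{-1}=\{\ph=2\}$. Number the keys from $0$ to $M/2-1$. A label $e<M/2$ stands for key $e$ with orientation $\omega=1$, and the label $M-1-e$ stands for the same key with $\omega=-1$.

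Divide each window into $F$ equal slots. Their centers $\tau$ lie in $n^{-1}\Z$. To each slot we attach a profile $H$, and we set $c_{n\tau,i}=H(i/n)$ for $|i|\le n^2$ in (\ref{table}). All other rows of the table are zero. Thus $h$ vanishes outside the intervals $[\tau-1/n,\tau+1/n]$, which we call \emph{flashes}.

All profiles vanish on $\ell\Z$. For $x\notin\ell\Z$ the profiles of window $j$ use the key and the orientation $\omega$ given by $\lab_j(x)$. The window starts with two \emph{phase flashes}, for which $H(x)=n\ph(\omega x)$. For each round $a$, and within it for each $i=1,\dots,d$, two more flashes follow.
\begin{itemize}
\item In the \emph{hint flash}, $H(x)=\sqrt n\,\zeta$ if ticket $a$ has hint $(i,\zeta)$, and $H(x)=0$ otherwise.
\item In the \emph{reply flash}, $H(x)=nf_a(s(\omega x))$ if $\omega x\in I_y$ for some $y$ with $(i,y)$ in the set $\mathcal C_a$ of ticket $a$, and $H(x)=0$ otherwise.
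\end{itemize}
The entries are integers of modulus at most $n^2$, and the table is computable in polynomial time. Off $\ell\Z$ we have $\lab_j(-x)=M-1-\lab_j(x)$, so reflection preserves both the key and $\omega x$. Hence $h$ is even.

Suppose that during a flash $H$ equals one constant $H_0$ on the $1/n$-neighbourhood of the state, and that $|x|<n-1$. Then the signal is $H_0\varphi(n(t-\tau))$, and
\begin{equation}\label{read}
r=\frac{\sqrt n}\alpha\int\varphi(n(t-\tau))\,dY(t)=\frac{\alpha H_0}{\sqrt n}+\text{a fresh standard Gaussian variable}.
\end{equation}
The increments of $Y$ in the flash are a function of $r$ and of independent noise whose law does not involve $H_0$. In a hint flash $r$ is exactly the variable $r_i$ of the game. In the other flashes $H_0/n$ is an integer, and rounding recovers it with error probability $O(1/n)$.

\medskip
{\it Step 3: Proof of (i).} We specify $v_1$ and $\hat\xi_j$ in Lemma \ref{l.track}. Before window $j$, while $h=0$, the controller uses an increment of $Y$ to generate a fresh uniform variable on $[0,M^K\ell)$, and displaces the state by that amount. Then $x(t_j)$ is uniform modulo $M^K\ell$, so its $j$-th label is uniform. With probability $1-o(1)$, the point $x(t_j)$ is farther than $2\eta/d$ from $\eta\Z$ and farther than $5\eta$ from $\ell\Z$.

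In the window the controller moves only between flashes, at constant speed. During each flash its total displacement since $t_j$ is $0$, $\eta$, $2\eta$ or $3\eta$. By (\ref{calm}), on $\{|\xi(t_j)|\le R\}$ and outside an event of probability $o(1)$, the label and the secret stay constant in the window, (\ref{read}) applies to every flash, and all roundings are correct.

The phase flashes are read at displacements $0$ and $\eta$. The readings differ by $\omega$ modulo $4$. They therefore reveal $\omega$, and also which displacements put $\omega x$ in $I_{+1}$ and in $I_{-1}$. The controller now plays the strategy of Lemma \ref{l.long}, making the choice $y$ by moving $\omega x$ into $I_y$ before the reply flash. Outside a further event of probability at most $\delta_k$, it learns $s(\omega x(t_j))$.

Since $\omega$ and $A(t_j)$ are known, this locates $\xi(t_j)$ modulo $p\kappa$ with error at most $\kappa$. As $p\kappa>2(R+1)$, it locates $\xi(t_j)$ itself with that error when $|\xi(t_j)|\le R$. Let $\hat\xi_j$ be this estimate, clipped to $[-R,R]$, or $0$ if no estimate is obtained. The failure probability is at most $q+o(1)\le q_0$.

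A slot has length $F^2\eta^2$, so each move in a window has energy $O(F^{-2})$. Hence $\int_0^1v_1^2dt=O(1/F)+O((M^K\ell)^2)=o(1)$, and Lemma \ref{l.track} proves (i).

\medskip
{\it Step 4: Proof of (ii).} Fix a control with $\int_0^1v^2dt\le B$ on every path. We regard $v$ and $A$ as functionals of $Y$, and we put $X=\xi+A$. Then $\Gamma$ is a functional of $(\xi,Y)$ with $|\Gamma|\le C\xi^*$. In this step $C$ depends only on $B,L,S,\nu$. We claim that
\begin{equation}\label{claim}
|\E^v\Gamma|\le C\sqrt q+o(1).
\end{equation}
Taking $C\sqrt q\le\eps/4$ and using (\ref{J0}) and Lemma \ref{l.energy}, we then get (ii). To prove the claim we introduce three signals $g_1,g_2,g_3$, with laws $\P_1,\P_2,\P_3$.

\smallskip
{\it Randomizing the keys.} Let $G$ be an independent uniform variable on $\{0,\dots,M^K-1\}$, with base $M$ digits $G_1,\dots,G_K$, starting from the lowest. Put
\[
g_1(t)=h\bigl(t,X(t)+\ell G1_{\{t\ge\theta\}}\bigr).
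\]
This is the original system with $Z_1$ replaced by $Z_1+\ell G$. By (\ref{shift}), the law of $(\xi+\ell G1_{[\theta,\infty)},Y)$ under $\P_1$ is within $q$ of the law of $(\xi,Y)$ under $\P^v$. Since $\ell G=o(1)$,
\begin{equation}\label{e01}
|\E^v\Gamma-\E_1\Gamma|\le C\sqrt q+o(1).
\end{equation}

{\it Freezing the keys.} For a function $u$ write $\mathcal Iu(x)=\sum_{i\in\Z}u(i/n)\varphi(nx-i)$. The signal $g_2$ vanishes outside the flashes. In a window with $t_j<\theta$, it is $h(t,\xi^\circ(t)+A(t))$. In a window with $t_j\ge\theta$, take the key and $\omega$ from $\lab_j(X(t_j)+\ell G)$, and put $s=s(\omega X(t_j))$. In such a window $g_2(t)$ is $\varphi(n(t-\tau))$ times
\[
\begin{array}{ll}
n\,(\mathcal I\ph)(\omega X(t))&\text{in a phase flash},\\[2pt]
\sqrt n\,\zeta\text{ or }0,\text{ according to the hint}&\text{in a hint flash},\\[2pt]
n\,(\mathcal I1_{I_y})(\omega X(t))\,f_a(s)\,1_{\{(i,y)\in\mathcal C_a\}}&\text{in a reply flash}.
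\end{array}
\]
Here $I_y$ is the zone nearest to $\omega X$ at the start of the flash, with $y=1$ in case of a tie.

Let $\mathcal B$ be the event, determined by $(\xi,Y)$, that one of the following occurs:
\begin{enumerate}
\item[(a)] $\theta$ lies in a window, or $\xi^*>n/2$, or the event in (\ref{calm}) occurs;
\item[(b)] for some $j$ with $t_j\ge\theta$, the point $X(t_j)$ is within $\sqrt{B\Delta}+\eta$ of $\ell\Z$ or within $M^K\ell$ of $\kappa\Z$.
\end{enumerate}
Outside $\mathcal B$ we have $g_1\equiv g_2$. This is clear in windows with $t_j<\theta$. In any other window, $A$ moves by at most $\sqrt{B\Delta}$. So $X(t)+\ell G$ and its $1/n$-neighbourhood stay in one interval of $\R\setminus\ell\Z$, inside the range of the table, and there the label and the secret have their frozen values. The shift $\ell G$ is a multiple of $4\eta$, so it does not affect the phase. Finally, during a reply flash $X$ moves by at most $2\eta/d+\sqrt{2B/n}=o(\eta)$, while $I_{-y}$ is initially at distance at least $\eta/2$ from $\omega X$. That zone therefore contributes nothing. By (\ref{tv1}),
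\begin{equation}\label{e12}
\|\P_1-\P_2\|\le\P_2(\mathcal B).
\end{equation}

{\it Removing the secrets.} Define $g_3$ like $g_2$, but with fresh independent uniform labels and shares in all windows with $t_j\ge\theta$. We compare the conditional laws of $Y$ in such a window under $\P_2$ and $\P_3$, given the whole path $\xi$ and $\F^Y_{t_j}$. In the other windows these laws coincide.

Before $t_j$ the signal $g_2$ depends on $G$ only through $G_1,\dots,G_{j-1}$. So $G_j$ is uniform given these digits, $\xi$ and $\F^Y_{t_j}$. Modulo $M$, the frozen label is $G_j$ plus a function of $X(t_j),G_1,\dots,G_{j-1}$. Hence it is conditionally uniform, as it is under $\P_3$.

Condition also on $\omega$. Now $s$ is fixed and the key is uniform. A player who knows $\xi$, $\omega$ and the past of $Y$ can generate $Y$ in the window from one play of the game and private randomness. Indeed, the phase flashes do not involve the key, and a hint flash is generated from $r_i$ as described after (\ref{read}). At a reply flash the player chooses the sign $y$ defined above, and the signal is then a known functional multiplied by the reply. The long game produces the conditional law under $\P_2$, and the void game produces the one under $\P_3$. Applying Lemma \ref{l.long} and coupling the windows in turn, we get
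\begin{equation}\label{e23}
\|\mathrm{Law}_{\P_2}(\xi,Y)-\mathrm{Law}_{\P_3}(\xi,Y)\|\le K\delta_k\le q.
\end{equation}

{\it Estimates under $\P_3$.} Let $\mathscr G$ be generated by $\xi^\circ$, the times of the large jumps, and the residues $Z_i\bmod4\eta$. By periodicity, $g_3$ depends on $\xi$ only through these data. So $Y$ and $\xi$ are conditionally independent given $\mathscr G$ under $\P_3$, and
\[
|\E_3\Gamma|\le C\sup_{t\le1}\E\bigl|\E[\xi(t)\mid\mathscr G]\bigr|\le C\Bigl(q+\mu(|z|>\iota)\,\E\bigl|\E[Z_1\mid Z_1\bmod4\eta]\bigr|\Bigr).
\]
Let $u(z)$ be $z$ times the density of $Z_1$. The last expectation is $\int_0^{4\eta}|\sum_{i\in\Z}u(z+4\eta i)|dz$. As a function of $u$ this is a seminorm bounded by $\|u\|_{L^1}$. It tends to $|\int u\,dz|$ as $\eta\to0$ for continuous $u$ of compact support, by Riemann sums, and hence for all $u\in L^1$. Here $\int u\,dz=0$ by symmetry. Thus
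\begin{equation}\label{e3}
|\E_3\Gamma|\le Cq+o(1).
\end{equation}

It remains to bound $\P_3(\mathcal B)$. Event (a) has probability $o(1)$. For (b), add $4\eta G'$ to $Z_1$, where $G'$ is independent of $(\xi,Y)$ and uniform on $\{0,\dots,D^2-1\}$. This leaves the data generating $\mathscr G$ unchanged, and with them the conditional law of $Y$. Since $4\eta D^2=\kappa$, it changes the law of $(\xi,Y)$ by at most $q$, by (\ref{shift}). Given the original $(\xi,Y)$, each shifted $X(t_j)$ with $t_j\ge\theta$ is uniform on a coset of $4\eta\Z$ modulo $\kappa$. By (\ref{scales}), event (b) then has probability $o(1)$. Therefore $\P_3(\mathcal B)\le q+o(1)$.

By (\ref{e12}) and (\ref{e23}), the laws of $(\xi,Y)$ under $\P_1$ and $\P_3$ are at distance at most $3q+o(1)$. Together with (\ref{e01}) and (\ref{e3}), this proves (\ref{claim}). The last assertion of the theorem follows from Theorem \ref{t.cfls}.
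\end{proof}

\noindent{\bf An application to sufficient conditions.}
One might hope to complete the maximum principle by a second order condition, a verification function or a duality bound. The next statement limits every such condition that can be checked efficiently.

\begin{proposition}
Assume (A1), (A2) and $\mathrm{NP}\ne\mathrm{PSPACE}$, and fix $\eps>0$. No polynomial time test, applied to an even tabulated sensor and a certificate of polynomial length, has both of these properties:
\begin{enumerate}
\item[(i)] some certificate is accepted whenever the zero control is $\eps$-optimal;
\item[(ii)] no certificate is accepted when $V(h)\le V_*+\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Theorems \ref{t.cfls} and \ref{t.main}, such a test would put the complement of every language of PSPACE in NP. But PSPACE is closed under complement.
\end{proof}

\section{The maximum principle for systems with a Brownian part}
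We now show that a Brownian part, however small, rules out the examples of Section 3 once $\eps$ is small enough. We use two assumptions, the second only for algorithms.
\begin{description}
\item[(B1)] $\sigma>0$.
\item[(B2)] Given an integer $\Lambda$, one can list in time polynomial in $\Lambda$ a probability measure with rational weights on $\Lambda^{-2}\Z\cap[-\Lambda,\Lambda]$ whose Prokhorov distance from the law of $\xi(1/\Lambda)$ is $O(\Lambda^{-2})$.
\end{description}
For instance, (B2) holds if $\sigma$ is rational and $\mu$ is Lebesgue measure on $[-1,1]$.

For $i=0,1$ let $\Q_i$ be the law of $(x,Y)$ when $dx=-iPx\,dt+d\xi$ and $dY=h(t,x)dt+dW_2$. Thus $\Q_0$ corresponds to the zero control, and $\Q_1$ to the optimal full information feedback.

\begin{lemma}\label{l.ent}
Assume (B1). For every sensor and every admissible $v$, the relative entropy of $\mathrm{Law}_{\P^v}(x,Y)$ with respect to $\Q_i$ is at most $\frac1{2\sigma^2}\E^v\int_0^1(v+iPx)^2dt$.
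\end{lemma}
\begin{proof}
Put $W_1'=W_1+\sigma^{-1}\int_0^\cdot(v+iPx)ds$. Under $\P^v$, the pair $(x,Y)$ is obtained from $(W_1',W_2,N)$ by the same map that produces $\Q_i$ from $(W_1,W_2,N)$. Given $N$, the pair $(W_1,W_2)$ is a Brownian motion. The law of a Brownian motion plus $\int_0^\cdot u\,ds$, with $u$ adapted, has entropy at most $\frac12\E\int|u|^2dt$ relative to Wiener measure. This is F\"ollmer's inequality; see \cite{Le}. Apply it conditionally on $N$, and use that taking images does not increase relative entropy.
\end{proof}

\begin{theorem}\label{t.brown}
Assume (B1). There is $\eps_0>0$, depending only on $\sigma,\mu,L,S$, such that for every sensor $h$,
\[
V(h)\le V_*+\eps_0\ \Longrightarrow\ \mathscr R(h)\ge\tfrac23,\qquad V(h)\ge V_0-\eps_0\ \Longrightarrow\ \mathscr R(h)\le\tfrac13 .
\]
In particular, (\ref{MP}) implies $V(h)>V_*+\eps_0$.
\end{theorem}
\begin{proof}
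For the first implication, take any sequence of sensors and controls with $J(v)\to V_*$. It suffices to show that $\mathscr R(h)\to1$. By (\ref{Jstar}), $\E^v\int_0^1(v+Px)^2dt\to0$. So the $\F^Y_t$-adapted estimator $\hat x=-v/P$ satisfies $\|x-\hat x\|_{L^2(0,1)}\to0$ in $\P^v$-probability. By Lemma \ref{l.ent} and Pinsker's inequality, the same holds in $\Q_1$-probability.

Lemma \ref{l.ent} with $v=0$ bounds the entropy of $\Q_0$ relative to $\Q_1$ by a constant $C$ independent of $h$. Hence $\Q_0(E)\le(C+\log2)/\log(1/\Q_1(E))$ for every event $E$, and the convergence also holds in $\Q_0$-probability. Under $\Q_0$ we have $x=\xi$. Clipping $\hat x$ to $[-R,R]$, we find
\[
\limsup\int_0^1\E^0\bigl|\xi(t)-\E^0[\xi(t)\mid\F^Y_t]\bigr|^2dt\le\E[(\xi^*)^2;\ \xi^*>R]
\]
for every $R$. The integral on the left is $\frac\nu2(1-\mathscr R(h))$, so $\mathscr R(h)\to1$.

For the second implication, suppose that $\mathscr R(h)>\frac13$. Let $m(t)$ be a progressive version of $\E^0[\xi(t)\mid\F^Y_t]$. The variables $m(t)^2$ are uniformly integrable over all $t$ and $h$. Hence $\E^0\int_0^1|m|dt\ge c_1$, with $c_1>0$ independent of $h$. Take $v=-\lambda\operatorname{sign}m$ with $0<\lambda\le1$. By Lemma \ref{l.ent}, the law of $(x,Y)$ under $\P^v$ is within $\lambda/(2\sigma)$ of $\Q_0$. Thus, uniformly in $h$ and $t$,
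\[
\E^v[v(t)\xi(t)]=\E^v[v(t)x(t)]+O(\lambda^2)=-\lambda\,\E^0|m(t)|+O(\lambda^{3/2}).
\]
By (\ref{J0}) and (\ref{Gam}), $J(v)\le V_0-Sc_1\lambda+C\lambda^{3/2}$. A small fixed $\lambda$ completes the proof.
\end{proof}

\begin{remark}\rm
Theorem \ref{t.brown} separates only the two ends of (\ref{trivial}). We do not claim that $V(h)$ can be approximated efficiently to every accuracy when $\sigma>0$.
\end{remark}

\noindent{\bf Applications}

\medskip
The following algorithms show that the class PSPACE in Theorem \ref{t.main} is optimal under (B2). They also show that neither (A1) nor the absolute continuity of $\mu$ can simply be dropped, unless $\mathrm{BPP}=\mathrm{PSPACE}$.

\begin{proposition}\label{p.alg}
Fix an accuracy $\delta>0$, and let the input be a tabulated sensor.
\begin{enumerate}
\item[(a)] Under (B2), $V(h)$ can be computed within $\delta$ in polynomial space. So Problem (GAP) is PSPACE-complete under (A1), (A2) and (B2).
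\item[(b)] Under (B2), $\mathscr R(h)$ can be computed within $\delta$, with probability at least $2/3$, in randomized polynomial time. Under (B1) and (B2) this solves Problem (GAP) for $\eps\le\eps_0$.
\item[(c)] If $\sigma=0$ and $\mu$ consists of finitely many rational atoms with rational masses, $V(h)$ can be computed within $\delta$ in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
We first reduce to a finite problem. By Lemma \ref{l.energy} we may impose $\int_0^1v^2dt\le B$. By (\ref{J0}),
\[
J(v)-V_0=\min_a\ \E^v\Bigl[\Gamma+\frac12\int_0^1v^2dt+\frac12\int(A-a)^2d\pi\Bigr],
\]
where $a$ ranges over the deterministic functions with $a(0)=0$ and $\int_0^1(a')^2dt\le B$. This set is compact in the uniform norm. With an arbitrarily small error, uniform in $h$ and $v$, we may therefore take $a$ from a fixed finite set of rational step functions, clip $\xi$ in $\Gamma$ at a fixed level, and make $L$ and $S$ rational. For each $a$ we must now minimize the mean of a cost bounded by a constant.

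Let $\Lambda=C_0n^{13}$, with $C_0$ a large constant integer. In this proof $o(1)$ refers to $C_0\to\infty$, uniformly in $h$. The sensor has Lipschitz constant $O(n^3)$. We use the time grid of mesh $1/\Lambda$ and make three replacements.

First, replace $v$ on each grid interval by its average over the preceding one, rounded toward zero to a multiple of $1/\Lambda$. On the first interval use $0$. The energy does not increase, and $A$ changes by $O(\Lambda^{-1/2})$. By (\ref{tv2}), restricting to such step controls raises the infimum by $o(1)$.

Second, let $\tilde\xi$ be the random walk with the steps given by (B2), constant between grid times. By Strassen's coupling theorem and $\E|\xi(t)-\xi(t')|^2=\nu|t-t'|$, it can be coupled with $\xi$ so that
\[
|\tilde\xi(1)-\xi(1)|+\|\tilde\xi-\xi\|_{L^2(0,1)}\le\Lambda^{-1/4}
\]
with probability $1-o(1)$. Replace $\xi$ by $\tilde\xi$ in the cost, and use the signal $h(i/\Lambda,\tilde\xi(i/\Lambda)+A(i/\Lambda))$ on $[i/\Lambda,(i+1)/\Lambda)$. On the coupling event the signal changes by $O(n^3\Lambda^{-1/4})=o(1)$ in $L^2(0,1)$. By (\ref{tv2}), applied conditionally on $(\xi,\tilde\xi)$, the mean cost changes by $o(1)$.

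Third, each increment of $Y$ is now conditionally Gaussian, with variance $1/\Lambda$ and mean of modulus at most $n^2/\Lambda$. Replace its law by one that is uniform, with a rational mass, on each cell of the $\Lambda^{-2}$-grid of $[-1,1]$. The error in total variation is $O(\Lambda^{-3/2})$ per step, hence $o(1)$ in all. Only the index of the cell now carries information. The position in the cell and the Brownian bridges between grid times are private randomization, which cannot lower the infimum of a mean cost.

The result is a partially observed Markov decision process with $\Lambda$ stages and polynomially many states, actions and observations. Its hidden state is $\tilde\xi$, while $A$ and the spent energy are observed.

(a) Depth-first recursion over histories computes its value in polynomial space, as in \cite{PT87}. Take the minimum over the finitely many $a$.

(b) The number $\frac\nu2(1-\mathscr R(h))$ is the least integrated mean square error of an adapted estimator of $\xi$ under $v=0$. Clipping $\xi$ at a fixed high level changes it arbitrarily little, uniformly in $h$, and the estimators may then be taken bounded. So the second and third replacements change it by $o(1)$. So does delaying the estimator by one step, after which it uses only completed increments. In the finite model the optimal estimator is computed in polynomial time by Bayes' recursion. Its error is bounded, so a constant number of simulated paths estimates the mean. Theorem \ref{t.brown} gives the second claim.

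(c) Here (B2) holds with a walk that makes at most one jump per step, if $C_0$ is a multiple of the denominators of the atoms. With an arbitrarily small error we may stop the walk after a fixed number of jumps. Its position and jump count then take boundedly many values, so the filter lies in a simplex of fixed dimension. The optimal remaining cost is a minimum of linear functions of the filter with bounded coefficients, and hence is uniformly Lipschitz. Backward recursion with the filter rounded to a $\Lambda^{-2}$-net takes polynomial time and has total error $O(1/\Lambda)$.
\end{proof}

\end{document}
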